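# Certifying the Variance of a Random Forest: Interactions, Subsampling, and the Constant Three

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariance floor of a random forest is the variance that its prediction retains, at fixed covariates, after infinitely many trees have been averaged. We determine how small an estimate of this variance can be if it must be conservative with high probability. Given a fitted model that matches the law of each outcome to within a factor close to one, a higher-order jackknife yields a finite-sample upper confidence bound for the floor of any forest. The bound multiplies the variance due to interactions among $k$ outcomes by $(3+\varepsilon)^k$, and no procedure can replace 3 by a smaller number, even for fully grown CART trees. At subsampling fraction $p_{\rm obs}<1/3$, a bound of order $(\text{floor})^{1-\kappa}(\text{single-tree variance})^{\kappa}$ exists for $\kappa$ above $\log 3/\log(1/p_{\rm obs})$ and does not exist for $\kappa$ below it. For $p_{\rm obs}>1/3$, and under the bootstrap, every valid bound must on some designs exceed the variance of a single tree by a power of the number of covariates. On the same designs, procedure-aligned synthetic resampling can miss almost the whole floor, however large the sample.

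## 1 Introduction

### 1.1 Existing guarantees and their scope

O'Connell (2026) studies the random forests of Breiman (2001) with covariates held fixed and outcomes random. In that setting the variance of a prediction decreases, as trees are added, to the covariance $C_T$ between two trees. He calls this limit the covariance floor and estimates it by procedure-aligned synthetic resampling (PASR), which refits the forest on outcomes simulated from a fitted model. For continuous outcomes he derives a conservative bias from a monotonicity assumption, and reports that single runs are conservative in simulations. For binary outcomes he derives a bias of order $n^{-2}$.

Other variance estimators for forests mostly concern independent and identically distributed samples. Unbiased estimation is possible when each tree sees at most half of the data (Wang and Lindsay, 2014; Xu et al., 2024). Consistent estimators and valid intervals are known when the subsampling fraction vanishes and the forest is close to a linear statistic (Mentch and Hooker, 2016; Wager and Athey, 2018; Peng et al., 2021; RoyChowdhury and Lam, 2026).

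For arbitrary statistics, the jackknife and its relatives bound the variance in expectation (Efron and Stein, 1981; Steele, 1986; Bousquet and Houdré, 2019; Park and Wager, 2026). An estimate with this property can still be far too small on most datasets. The high-probability bounds of Maurer and Pontil (2018) require uniformly small first and second differences, which adaptive splitting does not guarantee. On the negative side, Leeb and Pötscher (2006) show that the distribution of a post-selection estimator cannot be estimated uniformly consistently. Their result does not determine how large a valid upper bound on its variance has to be.

### 1.2 A single-dataset perspective

We ask for a statistic $U$ that is at least $C_T$ with probability $1-\alpha$, and we seek the smallest such statistic. Write $C_T=\sum_k c_k$, where $c_k$ is the variance due to interactions among $k$ outcomes. Theorem 1 constructs a bound of order $\sum_k\lambda^kc_k$ for any $\lambda>3$. It holds at every sample size and for every splitting rule, and the outcome model may be fitted to the same data.

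Theorem 2 shows that every $\lambda<3$ is impossible. The example has binary covariates, binary outcomes and unmodified CART trees, and every success probability is known in advance to within $O(n^{-1/2})$. Since subsampling damps interactions of order $k$ by $p_{\rm obs}^k$, the constant three produces a threshold at $p_{\rm obs}=1/3$. Theorem 3 identifies the optimal exponent below this threshold. We know of no earlier matching upper and lower bounds for this problem.

## 2 The Covariance Floor by Order of Interaction

### 2.1 Setting and scope

The covariates $X$ and the prediction point $x$ are fixed and suppressed in the notation. The outcomes $Y_i\sim P_i$, $1\le i\le n$, are independent. The tree randomization $\theta$ is independent of $Y$, and the tree prediction $T_\theta$ is square integrable. The infinite forest is $f(Y)=\mathbb E[T_\theta\mid Y]$. With $\theta'$ an independent copy of $\theta$,
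$$
C_T=\operatorname{Cov}(T_\theta,T_{\theta'})=\operatorname{Var}f(Y),\qquad \sigma_T^2=\operatorname{Var}T_\theta\ge C_T .
$$
Under *subsampling* at fraction $p_{\rm obs}\in(0,1)$, a tree uses only a uniformly random set $S_\theta$ of $\lfloor p_{\rm obs}n\rfloor$ observations. Under the *bootstrap* it uses $n$ draws with replacement.

**Definition 1 (Valid bounds and accurate models).** A possibly randomized statistic $U$ is a *level $1-\alpha$ bound* on a family of outcome laws if $\mathbb P(U\ge C_T)\ge1-\alpha$ under each of them. A model $\widehat P_1\otimes\dots\otimes\widehat P_n$ is *$L$-accurate* if $L^{-1}P_i\le\widehat P_i\le LP_i$ as measures for every $i$.

Accuracy is required one observation at a time, so the joint laws may be almost mutually singular. For binary outcomes with probabilities bounded away from 0 and 1, any uniformly consistent fit is $L$-accurate with probability tending to one, for each $L>1$.

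### 2.2 The inflated floor

Let $f=\sum_{A\subseteq\{1,\dots,n\}}f_A$ be the orthogonal decomposition of Hoeffding (1948) and Efron and Stein (1981). The term $f_A$ depends only on $Y_A$ and has mean zero in each of its arguments. Put
$$
c_k=\sum_{|A|=k}\mathbb Ef_A^2,\qquad C_\lambda=\sum_{k\ge1}\lambda^kc_k .
$$
We call $C_\lambda$ the *inflated floor*, and $\lambda=1$ gives $C_T$. If the partitions ignore the outcomes, then $f=\sum_i\bar W_iY_i$ with fixed weights, and $C_T=c_1=\sum_i\bar W_i^2\operatorname{Var}Y_i$. This is O'Connell's observation-reuse formula. Terms with $k\ge2$ arise because splits respond to outcomes.

**Lemma 1 (Subsampling damps interactions).** Under subsampling, for $0\le\kappa\le1$ and $\lambda=p_{\rm obs}^{-\kappa}$,
$$
C_\lambda\le C_T^{1-\kappa}(\sigma_T^2)^\kappa .
$$

*Proof.* For fixed $\theta$, the component $(T_\theta)_A$ vanishes unless $A\subseteq S_\theta$, an event of probability at most $p_{\rm obs}^{|A|}$. Since $f_A=\mathbb E_\theta(T_\theta)_A$, the Cauchy–Schwarz inequality gives $\mathbb Ef_A^2\le p_{\rm obs}^{|A|}\,\mathbb E(T_\theta)_A^2$. Hence $\sum_{k\ge 1}p_{\rm obs}^{-k}c_k\le\mathbb E\operatorname{Var}(T_\theta\mid\theta)\le\sigma_T^2$. This is the case $\kappa=1$, and Hölder's inequality gives the rest. ∎

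This damping is classical for U-statistics; see Su et al. (2026) for a recent treatment of subagging.

## 3 Conservative Estimation of the Covariance Floor

### 3.1 Construction of the estimator

The estimator uses synthetic outcomes, as PASR does, but it replaces only some outcomes at a time and keeps the others at their observed values.

**Step 1: Fit an outcome model.** Obtain laws $\widehat P_1,\dots,\widehat P_n$ by any method. Fix $\gamma>0$ and $L\ge1$, and put $\tau=(1+2\gamma)/(3+3\gamma)$.

**Step 2: Draw synthetic pairs.** Take a set $A$ and a marked index $i\in A$. For each $l\in A$, draw $Y_l'$ and $Y_l''$ from $\widehat P_l$. For each $l\in A\setminus\{i\}$, overwrite $Y_l'$ by the observed $Y_l$ with probability $\tau$. All these choices are independent given the data.

**Step 3: Form mixed differences.** Let $D_{A,i}$ be the mean, over the synthetic draws, of the square of
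$$
\Delta_Af=\sum_{B\subseteq A}(-1)^{|B|}f\bigl(Y'_{A\setminus B},\,Y''_B,\,Y_{A^c}\bigr).
$$

**Step 4: Sum over all orders.** Define
$$
\widehat V=\frac12\sum_{A\ne\emptyset}\;\sum_{i\in A}L^{|A|}(1+\gamma)^{|A|-1}D_{A,i}. \tag{1}
$$

The terms with $|A|=1$ form an Efron–Stein jackknife. For a forest with fixed weights all other terms vanish, and $\widehat V$ is $L$ times the floor under the fitted model.

### 3.2 Validity and size

**Theorem 1 (A single-dataset Efron–Stein inequality).** Let $f$ be any square-integrable function of the outcomes with variance $C_T>0$. The fitted laws may depend on $Y$. Define the events
$$
\mathcal E=\{P_i\le L\widehat P_i\text{ for all }i\},\qquad \mathcal E'=\{\widehat P_i\le LP_i\text{ for all }i\}.
$$

(i) We have $\mathbb E[(C_T/\widehat V)^\gamma\,\mathbf 1_{\mathcal E}]\le1$.

(ii) We have $\mathbb E[\widehat V\,\mathbf 1_{\mathcal E'}]\le L^2\sum_{k\ge1}k\,\{1+2(1+\gamma)L^2\}^{k-1}c_k$.

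Appendix A.2 proves the theorem by applying the following inequality one outcome at a time, in the manner of proofs of hypercontractivity (Bonami, 1970; Borell, 1982).

**Lemma 2 (One-outcome inequality).** Let $G$ be a random element of a separable Hilbert space with $0<\mathbb E\|G\|^2<\infty$, and let $\nu=\mathbb E\|G-\mathbb EG\|^2$. For $\gamma>0$, the random variable
$$
F=\|G\|^2+\frac{1+2\gamma}3\,\|G-\mathbb EG\|^2+\frac{5+4\gamma}3\,\nu
$$
satisfies $\mathbb EF^{-\gamma}\le(\mathbb E\|G\|^2)^{-\gamma}$.

The proof is in Appendix A.1. The constant three enters through $\mathbb EF=\|\mathbb EG\|^2+(3+2\gamma)\nu$. For subsampled forests, define
$$
\kappa^*=\frac{\log3}{\log(1/p_{\rm obs})}.
$$

**Corollary 1 (Attainable bounds).** For every $\lambda>3$ and $\alpha\in(0,1)$ there are constants $\gamma>0$, $L>1$ and $K<\infty$, depending on nothing else, such that $U=\alpha^{-1/\gamma}\widehat V$ satisfies
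$$
\mathbb P(\{U<C_T\}\cap\mathcal A)\le\alpha,\qquad \mathbb E[U\mathbf 1_{\mathcal A}]\le KC_\lambda .
$$
Here $\mathcal A$ is the event that the fitted model is $L$-accurate. Under subsampling with $p_{\rm obs}<1/3$ and $\kappa^*<\kappa\le1$, the choice $\lambda=p_{\rm obs}^{-\kappa}$ gives
$$
\mathbb E[U\mathbf 1_{\mathcal A}]\le K\,C_T^{1-\kappa}(\sigma_T^2)^\kappa .
$$

*Proof.* Choose $\gamma$ and $L$ with $\lambda_0=1+2(1+\gamma)L^2<\lambda$. Markov's inequality and Theorem 1(i) give the first claim. Part (ii) gives the second, with $K=\alpha^{-1/\gamma}L^2\sup_kk\lambda_0^{k-1}\lambda^{-k}$. Lemma 1 gives the third. ∎

**Remark 1 (What validity requires).** Validity uses only the event $\mathcal E$. For binary outcomes this event always holds if each $\widehat P_i$ is a fair coin and $L=2$. For Gaussian laws it holds for some finite $L$ whenever every fitted variance exceeds the true one, although the size guarantee (ii) does not then apply.

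## 4 Limits of Conservative Estimation for CART Forests

In this section each tree considers all covariates and takes the split that most reduces the in-bag sum of squares. For binary outcomes this is the Gini rule. The tree is grown until each leaf holds a single covariate vector, and it predicts the in-bag leaf mean. Ties may be broken in any way. We write $\rho=p_{\rm obs}$ for subsampling and $\rho=1/2$ for the bootstrap.

### 4.1 A design with competing splits

Fix $d\ge2$ and use $d+1$ binary covariates, numbered $0,\dots,d$, with unit vectors $e_0,\dots,e_d$. Place a cell of $N$ observations at each of the points
$$
\mathbf 0,\qquad\mathbf 1,\qquad e_j,\qquad\mathbf 1-e_j\qquad(1\le j\le d).
$$
Thus $n=(2d+2)N$. The prediction point is $x=e_0$.

Fix $\mu\in(0,1)$ and $0<b<\min(\mu,1-\mu)$, and let $\sigma^2=\mu(1-\mu)$. The outcomes are binary. Up to a uniform error $O(N^{-1/2})$, their means $\mu_i$ equal $\mu-b$ at $\mathbf 0$, $\mu+b$ at $\mathbf 1$, and $\mu$ elsewhere. All covariates are then nearly tied at the root. We suppose that the standardized lead of covariate 0 over covariate $j$ has a limit,
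$$
u_j=\lim_{N\to\infty}\sqrt{\frac{\rho}{2N\sigma^2}}\;\sum_i(X_{i0}-X_{ij})\,\mu_i .
$$
With $\Phi$ the standard normal distribution function, define
$$
\psi(v,t)=\int_0^t\frac{e^{-v^2/(1+r)}}{2\pi\sqrt{1-r^2}}\,dr,\qquad
\Gamma(t)=\prod_{j=1}^d\{\Phi(u_j)^2+\psi(u_j,t)\}-\prod_{j=1}^d\Phi(u_j)^2. \tag{2}
$$

**Lemma 3 (Limiting floor).** As $N\to\infty$, we have $C_T\to b^2\Gamma(\rho)$ and $\sigma_T^2\to b^2\Gamma(1)$. Under subsampling, also $C_\lambda\to b^2\Gamma(\lambda\rho)$ for $0\le\lambda<1/\rho$.

The proof is in Appendix A.3. In this limit, $C_\lambda$ is the covariance of two trees that share $\lambda$ times as many observations as usual. The forest becomes a Gaussian smoothing of an indicator, as in Bühlmann and Yu (2002).

### 4.2 The constant three and the threshold one third

To treat two benchmarks together, let $R_\lambda=C_\lambda$ under subsampling with $1<\lambda<1/\rho$. Let $R_\lambda=\sigma_T^2$ under either scheme with $\lambda=1/\rho$. Population quantities inside a probability or expectation are evaluated under the same law.

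**Theorem 2 (The inflation cannot be reduced).** Fix such a $\lambda$, and fix $\alpha,\eta\in(0,1)$. In each case below, for all large $d$ and then all large $N$, there are laws $\mathbb P^{(0)},\dots,\mathbb P^{(d)}$ on the design of Section 4.1 with the stated property. Their success probabilities differ by $O(N^{-1/2})$.

(i) If $\lambda<3$, every level $1-\alpha$ bound on this family satisfies
$$
\mathbb P^{(0)}\Bigl(U\ge d^{\frac{3-\lambda}{\lambda-1}-\eta}\,R_\lambda\Bigr)\ge1-\alpha-\eta .
$$

(ii) If $\gamma>0$ and $\lambda<3+2\gamma$, every statistic $V\ge0$ with $\mathbb E^{(j)}(C_T/V)^\gamma\le1$ for all $j$ satisfies
$$
\mathbb P^{(0)}\Bigl(V\ge d^{\frac{(1+\gamma)(3+2\gamma-\lambda)}{\lambda-1}-\eta}\,R_\lambda\Bigr)\ge1-\eta .
$$

The proof is in Appendix A.4. For any $L>1$ and large $N$, the law $\mathbb P^{(0)}$ is an $L$-accurate model for the whole family, so Theorems 1 and 2 concern the same problem. Part (i) shows that 3 is optimal in Corollary 1. Part (ii) shows that the rate $3+2\gamma$, which Theorem 1 attains as $L\downarrow1$, is optimal for every $\gamma$. Taking $\lambda=1/\rho$ in part (i) gives the next statement.

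**Corollary 2 (Beyond one third).** Under subsampling with $p_{\rm obs}>1/3$, every level $1-\alpha$ bound on this family is at least
$$
d^{(3p_{\rm obs}-1)/(1-p_{\rm obs})-\eta}\,\sigma_T^2
$$
with $\mathbb P^{(0)}$-probability at least $1-\alpha-\eta$. Under the bootstrap the same holds with $d^{1-\eta}\sigma_T^2$.

**Remark 2 (Interpretation).** One of the $d$ rival covariates may be slightly stronger than the others, by an amount that cannot be detected among so many. That rival wins the root more often, and tends to do so in many trees at once. A valid bound has to allow for it. Above one third, this allowance exceeds the whole variance of a single tree.

**Remark 3 (Candidate restriction).** Replace each covariate by the same number of identical copies, and offer $q$ random candidates at each node, with $q\to\infty$ as $N\to\infty$. With probability tending to one, each of the at most $d+1$ splits on the path to $x$ is offered a copy of every covariate. Lemma 3 and Theorem 2 therefore persist, for example when $q$ is the square root or one third of the number of columns.

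### 4.3 The optimal exponent below one third

To match the exponent in Corollary 1 we need equality, or nearly so, in Lemma 1. This calls for a tree whose variance is concentrated at a single order of interaction. The next lemma shows that CART can produce any step function of several group sums.

**Lemma 4 (CART evaluates step functions).** Fix $p_{\rm obs}$, and let $g:\mathbb R^d\to\mathbb R$ be constant on each box of a finite rectangular grid. There are designs with binary covariates, indexed by $N$, and outcome laws indexed by $h\in\mathbb R^d$, with the following properties. For each $j\le d$, a group of $N$ outcomes takes values $\pm1$ with mean $N^{-1/4}+h_jN^{-1/2}$. All other outcomes are constants that do not depend on $h$. Under subsampling, as $N\to\infty$,
$$
N^2C_T\to\operatorname{Cov}(g(W),g(W')),\qquad N^2\sigma_T^2\to\operatorname{Var}g(W),
$$
where the pairs $(W_j,W_j')$ are independent and bivariate normal, with means $\sqrt{p_{\rm obs}}\,h_j$, unit variances and correlation $p_{\rm obs}$.

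**Theorem 3 (Optimality of $\kappa^*$).** Fix a subsampling fraction $p_{\rm obs}$, an exponent $0\le\kappa<\kappa^*$, constants $K,L>1$, and $\alpha,\eta\in(0,1)$. There are a design and laws $\mathbb P^{(0)},\dots,\mathbb P^{(d)}$, each having a positive floor and having $\mathbb P^{(0)}$ as an $L$-accurate model, such that every level $1-\alpha$ bound on this family satisfies
$$
\mathbb P^{(0)}\bigl(U\ge K\,C_T^{1-\kappa}(\sigma_T^2)^\kappa\bigr)\ge1-\alpha-\eta .
$$

The proofs are in Appendices A.5 and A.6. At $p_{\rm obs}=1/9$, for example, the critical size of a valid bound is the geometric mean of the forest variance and the single-tree variance.

### 4.4 Consequences for synthetic resampling

For binary outcomes, PASR simulates from the out-of-bag probabilities, which we compute with infinitely many trees. Given the data, its estimate $\widehat C_T$ is unbiased for the floor under that fitted law (O'Connell, 2026, Proposition 2).

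**Proposition 1 (PASR can miss the floor).** On the design of Section 4.1 with every $u_j=\sqrt{2\log d}$, as $d\to\infty$,
$$
\lim_{N\to\infty}C_T\ge d^{-\frac{1-\rho}{1+\rho}-o(1)},\qquad
\lim_{N\to\infty}\mathbb E\widehat C_T\le\exp\Bigl(-d^{\frac{\rho}{1+\rho}-o(1)}\Bigr).
$$

The proof is in Appendix A.7. For large fixed $d$ the bias does not vanish with $n$, although every fitted probability has variance $O(1/n)$. The $O(n^{-2})$ rate in O'Connell's Proposition 4 rests on the fixed-weight formula of Section 2.2, and it does not extend to outcome-dependent splits in general.

**Remark 4 (Continuous outcomes).** The proofs of Lemma 3 and Theorem 2 also apply to $Y_i\sim\mathcal N(\mu_i,\sigma^2)$. A tree prediction is always one of $2d+2$ in-bag cell means, so bounded fourth moments replace boundedness. Start from $u_j=u=\sqrt{2\log d}$, keep the means, and multiply $\sigma$ by $1+\varepsilon$. The limiting floor falls from a power of $d$ to at most $b^2\Phi(u/(1+\varepsilon))^d$, which is smaller than every power of $d$. Monotonicity of the floor in the noise level, O'Connell's Assumption 2, can thus fail for CART.

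## 5 Discussion

A forest with fixed weights has a variance that can be read from an accurate outcome model. With adaptive splits, errors too small to detect in that model can move variance from high-order interactions into low-order ones. Theorems 1 and 2 show that a factor of three per order is enough to cover this effect, up to an arbitrarily small increase, and that no smaller factor is.

**Scope of the results.** The estimator (1) has exponentially many terms, and the constant in Corollary 1 diverges as $\lambda\downarrow3$. It establishes what the data permit and is not offered as a practical algorithm. The lower bounds are worst-case statements, with $N$ large compared with $d$. In Theorem 2 the floor comes from infrequent changes of the root split, and the design in Theorem 3 is artificial. Neither theorem describes typical datasets or the coverage of intervals for the regression function.

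**Open questions.** The boundary cases $\lambda=3$ and $\kappa=\kappa^*$ are not settled here. We also do not know whether the guarantee of Corollary 1 can be obtained from polynomially many tree fits.

## 6 Conclusion

The covariance floor of any forest admits a finite-sample upper confidence bound from one dataset and an accurate outcome model. The critical inflation of order-$k$ interactions is $3^k$, and fully grown CART trees already require it. Below a subsampling fraction of one third, this fixes the optimal exponent at $\log3/\log(1/p_{\rm obs})$. Above one third and under the bootstrap, no valid bound is uniformly of the order of the single-tree variance.

## Appendix A: Proofs

### A.1 Proof of Lemma 2

**Step 1: A scalar inequality.** Let $a_1=(2+\gamma)/6$ and $a_2=(1+2\gamma)/6$. For real $w$, put
$$
q_1=1+w+a_1w^2,\qquad q_2=1-\gamma w+\gamma a_2w^2 .
$$
Both are positive, because $4a_1>1$ and $4a_2>\gamma$. The identities $2a_1+2a_2=1+\gamma$ and $a_2(2+\gamma)=a_1(1+2\gamma)$ give
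$$
\frac{d}{dw}(\gamma\log q_1+\log q_2)=\frac{2\gamma(1+\gamma)a_1a_2\,w^3}{q_1q_2}.
$$
The function $\gamma\log q_1+\log q_2$ therefore attains its minimum, zero, at $w=0$. Hence
$$
(1+w+a_1w^2)^{-\gamma}\le1-\gamma w+\gamma a_2w^2. \tag{3}
$$
As $\gamma\downarrow0$ this becomes $e^{w-w^2/6}\le1+w+w^2/3$, an inequality used by Delyon (2009).

**Step 2: Reduction to the scalar case.** By scaling, assume $\mathbb E\|G\|^2=\|\mathbb EG\|^2+\nu=1$. Let $\xi=2\langle\mathbb EG,G-\mathbb EG\rangle$. Then $\mathbb E\xi=0$ and $\xi^2\le4\|G-\mathbb EG\|^2$. With $c=1+a_2\mathbb E\xi^2\ge1$ and $w=\xi/c$,
$$
F=1+\xi+4a_1\|G-\mathbb EG\|^2+4a_2\nu\;\ge\;c+\xi+a_1\xi^2\;\ge\;c\,(1+w+a_1w^2).
$$
By (3) and $(c-1)/c^2\le\log c$,
$$
\mathbb EF^{-\gamma}\le c^{-\gamma}\Bigl(1+\gamma\,\frac{c-1}{c^2}\Bigr)\le c^{-\gamma}(1+\gamma\log c)\le1 .\qquad∎
$$

### A.2 Proof of Theorem 1

Write $V(Q,L)$ for the statistic (1) computed from laws $Q_1,\dots,Q_n$.

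**Step 1: A supermartingale.** Let $g(Y)$ take values in a separable Hilbert space, with $0<\mathbb E\|g(Y)\|^2<\infty$. Draw the synthetic pairs from the true laws, allowing overwriting at every index. With $\Delta_\emptyset g=g(Y)$, define
$$
M_k=\sum_{A\subseteq\{1,\dots,k\}}(1+\gamma)^{|A|}\,\mathbb E\bigl[\|\Delta_Ag\|^2\mid Y_1,\dots,Y_k\bigr],\qquad0\le k\le n .
$$
Each argument of $g$ in $\Delta_Ag$ has the law of $Y$, so $M_k$ is integrable.

Fix $Y_1,\dots,Y_{k-1}$. Let $G(y)$ be the family $\bigl((1+\gamma)^{|A|/2}\Delta_Ag\bigr)_{A\subseteq\{1,\dots,k-1\}}$ with the $k$th outcome set to $y$. Regard it as a square-integrable function of $Y_{k+1},\dots,Y_n$ and of the synthetic draws at indices below $k$. It then lies in a Hilbert space that does not depend on $y$. Separating the sets that contain $k$ from those that do not gives
$$
M_{k-1}=\mathbb E\|G(Y_k)\|^2,\qquad
M_k=\|G(Y_k)\|^2+(1+\gamma)\,\mathbb E\bigl[\|G(Y_k')-G(Y_k'')\|^2\mid Y_k\bigr].
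$$
In the notation of Lemma 2, the last conditional expectation equals $\tau\|G(Y_k)-\mathbb EG\|^2+(2-\tau)\nu$. Since $(1+\gamma)\tau=(1+2\gamma)/3$ and $(1+\gamma)(2-\tau)=(5+4\gamma)/3$, we have $M_k=F$. By Lemma 2 and induction, each $M_k$ is almost surely positive and $M_k^{-\gamma}$ is a supermartingale. In particular $\mathbb EM_n^{-\gamma}\le M_0^{-\gamma}$.

**Step 2: Application to first differences.** Take $g=(g_1,\dots,g_n)$, where $g_i(y)\in L^2(P_i\otimes P_i)$ is the function
$$
(z,z')\mapsto2^{-1/2}\{f(y^{i\to z})-f(y^{i\to z'})\},
$$
and $y^{i\to z}$ is $y$ with its $i$th entry replaced by $z$. As $g_i$ does not depend on $y_i$, we have $\Delta_Ag_i=0$ when $i\in A$. Otherwise $\mathbb E[\|\Delta_Ag_i\|^2\mid Y]=\frac12D_{A\cup\{i\},i}$. Thus $M_n=V(P,1)$, while $M_0=\sum_kkc_k\ge C_T$. Step 1 gives
$$
\mathbb E\{C_T/V(P,1)\}^\gamma\le1. \tag{4}
$$

**Step 3: Change of model.** Suppose $Q_l\le LQ_l'$ for all $l$. With all other draws fixed, $\Delta_Af$ has the form $\phi(Y_l')-\phi(Y_l'')$. Its mean square under $Q_l$ is a convex combination, with coefficients not depending on $Q_l$, of
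$$
\int\{\phi(Y_l)-\phi\}^2\,dQ_l\qquad\text{and}\qquad2\inf_{t\in\mathbb R}\int(\phi-t)^2\,dQ_l .
$$
Each is at most $L$ times its value under $Q_l'$. Changing one index at a time shows that $D_{A,i}$ under $Q$ is at most $L^{|A|}$ times $D_{A,i}$ under $Q'$.

This comparison holds for every value of $Y$, so it applies to laws fitted from $Y$. Therefore $\widehat V\ge V(P,1)$ on $\mathcal E$, and $\widehat V\le V(P,L^2)$ on $\mathcal E'$. The first inequality and (4) prove (i).

**Step 4: The mean.** When the true laws are used, $Y_A'$, $Y_A''$ and $Y_{A^c}$ are unconditionally independent and have the true marginals. The operator $\Delta_A$ annihilates $f_B$ unless $B\supseteq A$. The remaining terms are orthogonal, so $\mathbb ED_{A,i}=2^{|A|}\sum_{B\supseteq A}\mathbb Ef_B^2$. Hence
$$
\mathbb EV(P,L^2)=L^2\sum_kc_k\sum_{j=1}^kj\binom kj\{2(1+\gamma)L^2\}^{j-1}
=L^2\sum_kk\{1+2(1+\gamma)L^2\}^{k-1}c_k .
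$$
This proves (ii). ∎

### A.3 Proof of Lemma 3

Let $w_i$ be the multiplicity of observation $i$ in the resample. Let $(m_1,m_2)$ be the limit of $(\mathbb Ew_i,\mathbb Ew_i^2)$. It equals $(p_{\rm obs},p_{\rm obs})$ for subsampling and $(1,2)$ for the bootstrap, so $\rho=m_1^2/m_2$. Each cell has total weight $m_1N+O_P(\sqrt N)$. Put
$$
W_j=(2Nm_2\sigma^2)^{-1/2}\sum_i(X_{ij}-X_{i0})\,w_i\,(Y_i-\mu).
$$
Only the cells $e_j$ and $\mathbf 1-e_j$ contribute to $W_j$.

**Step 1: A joint limit.** For $r\in[0,1]$, let $Y^r$ keep each $Y_i$ independently with probability $r$ and otherwise redraw it from $P_i$. Define $W'$ from $Y^r$ and an independent resample $w'$. Within each cell, the averages of $w_i$, $w_i^2$ and $w_iw_i'$ converge in probability to $m_1$, $m_2$ and $m_1^2$. Also $\max_iw_i=o_P(\sqrt N)$.

The conditional mean of $W_j$ given the weights has expectation tending to $-u_j$ and variance $O(1/N)$. Apply the Lindeberg theorem conditionally on the weights. The pairs $(W_j,W_j')$ converge to independent normal pairs with means $-u_j$, unit variances and correlation $r\rho$.

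**Step 2: The root split.** Let $M=\sum_iw_i$, let $M_j=\sum_iw_iX_{ij}$, and let $\bar Y$ be the in-bag mean. The gain from splitting on covariate $j$ is
$$
\frac{M\Sigma_j^2}{M_j(M-M_j)},\qquad \Sigma_j=\sum_iw_iX_{ij}(Y_i-\bar Y).
$$
Each covariate equals one on exactly half of the cells, so $M_j(M-M_j)=\frac14M^2\{1+O_P(1/N)\}$. Moreover $\bar Y=\mu+O_P(N^{-1/2})$ and $\Sigma_j=m_1Nb+O_P(\sqrt N)$. Taking square roots, the root maximizes $\Sigma_j+O_P(1)$.

Since $M_j-M_0=O_P(\sqrt N)$, we have $\Sigma_j-\Sigma_0=(2Nm_2\sigma^2)^{1/2}W_j+O_P(1)$. Outside an event of vanishing probability, the root therefore splits on covariate 0 exactly when $\max_jW_j\le0$.

**Step 3: The leaf containing $x$.** Suppose the root splits on covariate 0. Then $x$ joins the cells $\mathbf 1$ and $\mathbf 1-e_l$, $1\le l\le d$. The next split is on some $l\ge1$ and leaves $x$ with the single cell $\mathbf 1-e_l$. The prediction is $\mu+o_P(1)$.

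Suppose the root splits on $j\ge1$. Then $x$ joins $\mathbf 0$, $\mathbf 1-e_j$ and the $d-1$ cells $e_l$ with $l\ne0,j$. Separating $k$ of the $d$ cells other than $\mathbf 0$ from the rest of this node has gain
$$
m_1Nb^2\,\frac{k}{(d+1)(d+1-k)}+o_P(N).
$$
Covariate 0 separates one such cell, $\mathbf 1-e_j$. A covariate $l\ne0,j$ separates two, $\mathbf 1-e_j$ and $e_l$. With probability tending to one a covariate of the second kind wins, and covariate 0 is constant in the resulting node of $x$. Since $x$ agrees with $\mathbf 0$ in all other covariates, it ends in the leaf $\mathbf 0$. Altogether,
$$
T_\theta=\mu-b+b\,\mathbf 1\{\max_jW_j\le0\}+o_P(1). \tag{5}
$$

**Step 4: Covariances.** By the formula of Plackett (1954), two standard normal variables with correlation $t$ are both at most $v$ with probability $\Phi(v)^2+\psi(v,t)$. Step 1, equation (5) and bounded convergence now give $\sigma_T^2\to b^2\Gamma(1)$ and, for $r\in[0,1]$,
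$$
\sum_{k\ge1}r^kc_k=\operatorname{Cov}\{f(Y),f(Y^r)\}=\operatorname{Cov}\{T_\theta(Y),T_{\theta'}(Y^r)\}\to b^2\Gamma(r\rho).
$$
The case $r=1$ gives the limit of $C_T$.

Under subsampling, Lemma 1 bounds the polynomials on the left uniformly on the complex disc $|r|<1/\rho$. By (2), the right side is holomorphic on this disc. Vitali's convergence theorem extends the convergence from $[0,1]$ to the whole disc. ∎

### A.4 Proof of Theorem 2

**Step 1: The family.** Fix $a>0$ with $2a^2>\lambda-1$, and set
$$
s=a\sqrt{2\log d},\qquad u=\frac{(1+\lambda\rho)\,s}{(\lambda-1)\sqrt\rho},\qquad
u'=u-\sqrt\rho\,s=\frac{(1+\rho)\,s}{(\lambda-1)\sqrt\rho}.
$$
Under $\mathbb P^{(0)}$, the means at $\mathbf 0$ and $\mathbf 1$ are $\mu\mp b$, and those at $e_j$ and $\mathbf 1-e_j$ are $\mu\mp\sigma u/\sqrt{2\rho N}$. Thus every $u_j$ equals $u$. Under $\mathbb P^{(j)}$, replace $u$ by $u'$ in the $j$th pair only. Let $C^*$ be the smallest floor among $\mathbb P^{(1)},\dots,\mathbb P^{(d)}$.

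From (2), $\psi(v,t)\le e^{-v^2/(1+t)}$ for $0\le t\le1$. Restricting the integral to a short interval ending at $\rho$ shows that $\log\psi(v,\rho)\sim-v^2/(1+\rho)$ as $v\to\infty$. Since $(1+\lambda\rho)^2\ge4\lambda\rho$ and $s^2>(\lambda-1)\log d$, we have $u^2>4\log d$, and so $\Phi(u)^{2d}\to1$. Every factor in (2) is at most one, which gives
$$
\Gamma^{(0)}(\lambda\rho)\le d\,\psi(u,\lambda\rho),\qquad
\Gamma^{(j)}(\rho)\ge\Phi(u)^{2(d-1)}\psi(u',\rho).
$$
A direct calculation gives $u^2/(1+\lambda\rho)-u'^2/(1+\rho)=s^2/(\lambda-1)$. By Lemma 3, with $R_\lambda$ evaluated under $\mathbb P^{(0)}$,
$$
\lim_{N\to\infty}C^*/R_\lambda\ge d^{\frac{2a^2}{\lambda-1}-1-o(1)}\qquad(d\to\infty). \tag{6}
$$

**Step 2: Hiding one index.** This is the sparse-mixture argument of Ingster (1997). The law $\mathbb P^{(j)}$ moves $2N$ means by $\sigma s/\sqrt{2N}$ each, and different $j$ involve disjoint observations. Expand the Bernoulli log-likelihood to second order and apply the central limit theorem. Under $\mathbb P^{(0)}$, as $N\to\infty$,
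$$
\bigl(\log d\mathbb P^{(j)}/d\mathbb P^{(0)}\bigr)_{1\le j\le d}\Rightarrow\bigl(sZ_j-s^2/2\bigr)_{1\le j\le d}, \tag{7}
$$
with $Z_j$ independent standard normal. The likelihood ratio $\Lambda_N$ of the mixture $d^{-1}\sum_{j\ge1}\mathbb P^{(j)}$ thus converges in law to $\Lambda=d^{-1}\sum_je^{sZ_j-s^2/2}$. The total variation distance from the mixture to $\mathbb P^{(0)}$ is $\mathbb E^{(0)}(1-\Lambda_N)_+$, which tends to $\mathbb E(1-\Lambda)_+$.

Suppose $s\le a\sqrt{2\log d}$ with $a<1$, and choose $\beta\in(1,2]$ with $\beta a^2<1$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_j\xi_j|^\beta\le2\sum_j\mathbb E|\xi_j|^\beta$ for independent centered variables. It gives
$$
\mathbb E|\Lambda-1|^\beta\le2d^{1-\beta}\bigl(1+d^{\beta(\beta-1)a^2}\bigr)\to0 .
$$
A level $1-\alpha$ bound is at least $C^*$ with probability at least $1-\alpha$ under the mixture. Hence, for large $d$ and then large $N$, every such bound satisfies
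$$
\mathbb P^{(0)}(U\ge C^*)\ge1-\alpha-\eta. \tag{8}
$$
If $\lambda<3$, we may take $a<1$ arbitrarily close to one in Step 1. Then (6) and (8) prove (i).

**Step 3: Negative moments.** For (ii), take $a=1+\gamma$, so that $2a^2>2+2\gamma>\lambda-1$. Since $\max_jZ_j/\sqrt{2\log d}\to1$ in probability, the largest term of $\Lambda$ gives
$$
\Lambda\ge d^{-1+2a-a^2+o_P(1)}=d^{-\gamma^2+o_P(1)} .
$$
For large $d$ and then large $N$, we therefore have $\Lambda_N>d^{-\gamma^2-\gamma\eta/2}$ with $\mathbb P^{(0)}$-probability at least $1-\eta/2$.

Averaging the hypothesis over $j\ge1$ gives $\mathbb E^{(0)}[\Lambda_N(C^*/V)^\gamma]\le1$. By Markov's inequality, $V\ge(\eta\Lambda_N/2)^{1/\gamma}C^*$ with probability at least $1-\eta/2$. On both events, $V\ge(\eta/2)^{1/\gamma}d^{-\gamma-\eta/2}C^*$. Now apply (6) and the identity
$$
\frac{2(1+\gamma)^2}{\lambda-1}-1-\gamma=\frac{(1+\gamma)(3+2\gamma-\lambda)}{\lambda-1}.\qquad∎
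$$

### A.5 Proof of Lemma 4

The tree will remove groups in decreasing order of their standardized sums, and the order of removal will select the prediction. Write $\rho=p_{\rm obs}$ and let $N$ be a fourth power. After refining the grid, assume that it has the same thresholds $t_1<\dots<t_m$ in each coordinate, with $m\ge1$. Put $J=d+m$.

**Step 1: The observations.** There are three kinds of group.

- There are $J$ *active groups* of size $N$. The first $d$ are the groups in the statement. Group $d+l$ has constant outcome $N^{-1/4}+t_l/\sqrt{\rho N}$.
- There is one *output group* for each word $\omega\in\{1,\dots,J\}^J$. It has $N^{1/4}$ marked observations with outcome $g_\omega/N$ and $N^{1/4}$ unmarked observations with outcome 0.
- There is one *neutral group* of $N^3$ observations with outcome 0.

If $\omega$ lists the indices of a vector $(z_1,\dots,z_d,t_1,\dots,t_m)$ in strictly decreasing order of value, set $g_\omega=g(z)$. This is well defined, since the order determines the box containing $z$. For all other words set $g_\omega=0$.

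**Step 2: The covariates.** There is one covariate for each word $v$ of length between 1 and $J$. It equals one on the active group named by the last letter of $v$, and on each output group whose word does not begin with $v$. It equals zero elsewhere and at $x$. One further covariate, the *mark*, equals one on marked observations and at $x$, and zero elsewhere.

**Step 3: The gains.** For active group $j$, let $M_j$ and $\Sigma_j$ be the in-bag count and sum. Put $W_j=(\Sigma_j-N^{-1/4}M_j)/\sqrt{M_j}$. Since $\sqrt{M_j}=\sqrt{\rho N}+O_P(1)$,
$$
\Sigma_j/\sqrt{M_j}=\sqrt\rho\,N^{1/4}+W_j+o_P(1).
$$
We have $W_{d+l}\to t_l$ in probability. As in Step 1 of A.3, the vectors $(W_1,\dots,W_d)$ of two trees converge jointly to the normal pairs in the statement. The $J$ limits are almost surely distinct. With probability tending to one, the quantities $\Sigma_j^2/M_j$ are therefore ordered as the $W_j$ are, and their gaps diverge in probability.

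The neutral group always has at least $\rho N^3/2$ observations in the bag when $N$ is large. Every sum of outcomes is $O(N)$. In a node containing the neutral group, splitting off other observations with count $M$ and sum $\Sigma$ thus has gain $\Sigma^2/M+O(1/N)$. If only output observations are split off, this gain is $O(1/N)$.

If active group $j$ and $R$ output groups are split off, then $M=M_j+2\rho RN^{1/4}+o_P(N^{1/4})$ and $\Sigma=\Sigma_j+O(N^{-3/4})$. Because $\Sigma_j/M_j=N^{-1/4}\{1+o_P(1)\}$, the gain is
$$
\Sigma_j^2/M_j-2\rho RN^{-1/4}+o_P(N^{-1/4}).
$$
The number of possible nodes and splits does not depend on $N$. So, with probability tending to one, every such node that still has an active group removes the one with largest $W_j$, together with as few output groups as possible.

**Step 4: The path to $x$.** Suppose the active groups removed so far spell the word $\zeta$, and the remaining output groups are those beginning with $\zeta$. This holds at the root with $\zeta$ empty. Let $j$ be the remaining active group with largest $W_j$.

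A word $v$ ending in $j$ is not a prefix of $\zeta$, because $j$ does not occur in $\zeta$. Its covariate therefore retains $J^{J-|v|}$ output groups if $v$ extends $\zeta$, and none otherwise. The unique best choice is $v=\zeta j$. The point $x$ stays with the neutral group, and the induction continues.

After $J$ splits, the node holds the neutral group and the single output group whose word $\omega$ ranks $W_1,\dots,W_J$. If $g_\omega=0$, the prediction is zero. Otherwise, with probability tending to one, the mark is the only covariate whose split leaves no residual sum of squares. It sends $x$ to the marked observations. In both cases $NT_\theta=g_\omega$, which equals $g(W_1,\dots,W_d)$ with probability tending to one.

**Step 5: Convergence of moments.** For any realization, if the path to $x$ uses the mark then $|NT_\theta|\le\sup|g|$. If it does not, then $x$ shares a leaf with the neutral group and $T_\theta=O(N^{-2})$. Hence $NT_\theta$ is uniformly bounded, and the stated limits follow. ∎

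### A.6 Proof of Theorem 3

Write $\rho=p_{\rm obs}$ and $\lambda=\rho^{-\kappa}<3$. Choose $a\in(0,1)$ with $3\log(3/\lambda)>2(a^{-2}-1)$. For a large integer $r$, set
$$
k=3r,\qquad s^2=4r,\qquad d=\lceil e^{2r/a^2}\rceil .
$$
Then $s\le a\sqrt{2\log d}$. In Lemma 4, let $\mathbb P^{(0)}$ correspond to $h=0$, and let $\mathbb P^{(j)}$ correspond to $h_j=s$ with all other entries zero.

**Step 1: A function of a single order.** Let $H_k$ be the Hermite polynomial of degree $k$, normalized in $L^2$ of the standard normal law. We first evaluate the Gaussian expressions of Lemma 4 at $g(z)=\sum_{j\le d}H_k(z_j)$. For standard normal $Z,Z'$ with correlation $\rho$, we have $\mathbb EH_i(Z)H_l(Z')=\rho^i\mathbf 1\{i=l\}$. At $h=0$ the covariance is thus $d\rho^k$ and the variance is $d$. The benchmark in the theorem becomes $(d\rho^k)^{1-\kappa}d^\kappa=d\rho^k\lambda^k$.

Under each alternative, apply the expansion
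$$
H_k(z+\delta)=\sum_{i=0}^k\Bigl\{\binom ki\frac1{i!}\Bigr\}^{1/2}\delta^i\,H_{k-i}(z)
$$
with $\delta=\sqrt\rho\,s$. All terms contribute nonnegatively to the covariance. By Stirling's formula, the term $i=2r$ alone contributes
$$
\rho^k\binom{3r}{2r}\frac{(4r)^{2r}}{(2r)!}=\rho^k\,3^k\,e^{2r+o(r)} .
$$
The ratio of this quantity to the benchmark is $(3/\lambda)^{3r}\exp\{-2r(a^{-2}-1)+o(r)\}$, which tends to infinity. Fix $r$ so large that it exceeds $2K$ and that $d$ is large enough for (8).

**Step 2: Realization by CART.** Step functions on finite grids are dense in $L^2$ of the average of the $d+1$ normal laws of $W$. The variances and covariances above are continuous in that norm. We may therefore replace $g$ by a step function for which they remain positive and the ratio exceeds $K$.

Lemma 4 then gives $C^*>K\,C_T^{1-\kappa}(\sigma_T^2)^\kappa$ for large $N$. Here $C^*$ is the smallest floor under the alternatives, and the right side is evaluated under $\mathbb P^{(0)}$.

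Each alternative moves the means of $N$ signs by $s/\sqrt N$, and different alternatives use disjoint groups. Hence (7) holds, and so does (8). The likelihood ratio of each single outcome is $1+O(N^{-1/2})$, which gives $L$-accuracy for large $N$. ∎

### A.7 Proof of Proposition 1

**Step 1: The true floor.** With $u=\sqrt{2\log d}$ we have $\Phi(u)^{2d}\to1$. Lemma 3 and (2) give
$$
\lim_{N\to\infty}C_T\ge b^2d\,\Phi(u)^{2(d-1)}\psi(u,\rho)=d^{1-\frac2{1+\rho}-o(1)} .
$$

**Step 2: The fitted law.** Suppose observation $i$ is out of the bag and another member of its cell is in the bag. The tree then predicts the in-bag cell mean at $X_i$. By exchangeability of the weights, the average of this prediction is the mean of the other $N-1$ outcomes in the cell. The conditional probability that the whole cell is out of the bag is exponentially small. Every fitted probability therefore equals its cell's sample mean plus $O(1/N)$.

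**Step 3: The fitted floor.** The centered cell means, multiplied by $\sqrt N$, converge jointly in law. By Skorokhod's representation we may take this convergence to be almost sure. Lemma 3 then applies to the fitted laws, with $u_j$ replaced by $u+\sqrt\rho\,Z_j$ for independent standard normal $Z_j$.

Each factor of the first product in (2) is at most $\Phi(u_j)$. Bounded convergence and independence give
$$
\lim_{N\to\infty}\mathbb E\widehat C_T\le b^2\,\mathbb E\prod_{j=1}^d\Phi(u+\sqrt\rho\,Z_j)=b^2\,\Phi\Bigl(\frac u{\sqrt{1+\rho}}\Bigr)^d .
$$
Finally $1-\Phi(u/\sqrt{1+\rho})=d^{-1/(1+\rho)-o(1)}$, which yields the stated bound. ∎
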